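# Dependence Across Devices Makes On-device Learning Exponentially Harder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-device learning when the local datasets are neither identically distributed nor independent of one another. Each device holds $m$ IID samples from its own distribution, and the joint law across devices is arbitrary. Either feature alone leaves the polynomial rates of SGD intact. We prove that the two together do not. For smooth non-convex losses, the best dimension-free guarantee on the squared gradient norm of the population loss is $\Theta(1/\log m)$, so an $\epsilon$-stationary point costs $\exp(\Theta(\epsilon^{-2}))$ samples. For convex losses, the best excess loss is $\Theta(m^{-1/3})$ with a smoothness bound and $\Theta(m^{-1/4})$ without one. The lower bounds hold for every algorithm, with two honest devices, in dimension polynomial in $m$. Local SGD with early stopping attains all three rates, and the trimmed mean preserves them under a small fraction of poisoned workers.

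## 1 Introduction

Phones, wearables and home sensors increasingly train a shared model on the data they record. Such data are routinely called non-IID. When Xie, Koyejo and Gupta introduced SLSGD [1], they pointed out that the term covers two different phenomena:

- **Non-identical distributions.** Different devices observe different activities. In their example, a fitness tracker records its owner running, while a phone records the same person walking.
- **Dependence across devices.** The tracker and the phone belong to one person, so the records of one carry information about the records of the other.

Convergence theory has concentrated on the first phenomenon. The second looks harmless: at any fixed model, each device estimates its own gradient with error $O(1/\sqrt m)$, and dependence cannot make an average of these errors larger.

We show that this intuition is wrong. A learned model carries a trace of the sampling noise of one device. Dependence can place that trace exactly where the samples of another device are unrepresentative, and no algorithm can then remove it. Table 1 gives the resulting rates.

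**Table 1.** Dimension-free rates with $m$ samples per device, all other parameters fixed.

| Losses | Criterion | Independent devices, or identical distributions | Neither (this paper) |
|---|---|---|---|
| Smooth, non-convex | squared gradient norm | $O(m^{-1/2})$ | $\Theta(1/\log m)$ |
| Smooth, convex | excess loss | $O(m^{-1/2})$ | $\Theta(m^{-1/3})$ |
| Convex, no smoothness bound | excess loss | $O(m^{-1/2})$ | $\Theta(m^{-1/4})$ |

Our contributions are the following:

- We prove that dependence between two devices raises the dimension-free sample complexity of finding a stationary point from polynomial to exponential. This holds even if all data are sent to a server with unlimited computation.
- We prove that dependence also changes the minimax rates of convex learning.
- We show that SLSGD, stopped at the right time, matches these lower bounds, also when a small fraction of the workers is poisoned.

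## 2 Related Work

Our setting and algorithm come from [1]. The analysis differs in two ways:

1. We bound the population loss after training on finite, mutually dependent datasets. The bounds in [1] contain an additive error that does not vanish with more data, and they do not quantify the effect of dependence.
2. We prove matching lower bounds for all algorithms.

Analyses of local SGD and its robust variants [2,3,4] assume that stochastic gradients are unbiased given the past. This is true for the training loss under random sampling, and for the population loss under fresh independent samples. It fails for the population loss once the model has used data that depend on the next sample. Statistical analyses of Byzantine learning, such as [5], use independent datasets and dimension-dependent uniform convergence. Generalization bounds for dependent data usually require mixing [6] or a sparse dependency graph on the samples [7].

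For independent samples, SGD has dimension-free polynomial rates [8,9], and the corresponding lower bounds for stationarity are polynomial [10,11]. Overfitting in convex optimization is known for particular methods, including full-batch methods [12] and multi-pass SGD [13]. In those results one-pass SGD on the same data succeeds. In ours, every algorithm fails. We know of no earlier minimax rates for the model studied here.

Our proofs use several known ideas. The upper bound compares the iterates with the population trajectory, as in [14], using the expansivity estimates of [15]. Directions missed by every sample appear in [16,17]. That an accurate estimator must correlate with its samples is the fingerprinting principle [18,19], which also underlies lower bounds in adaptive data analysis [20]. We further use a kernel of Faraut and Harzallah [21] and Lasry–Lions regularization [22]. Hyperbolic geometry has given lower bounds for geodesically convex optimization [23,24], whereas our losses are defined on Euclidean space. The new ingredients are the coupling in Lemma 1 and the amplification in Lemma 2.

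## 3 Problem Formulation

There are $n\ge2$ normal devices. The objective is the population loss

$$F(x)=\frac1n\sum_{i\in[n]}F^i(x),\qquad F^i(x)=\mathbb E_{z\sim\mathcal D^i}f(x;z),\qquad x\in\mathbb R^d .$$

**Table 2.** Notation. Norms are Euclidean and logarithms are natural. In formal statements and proofs, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

| Notation | Description |
|---|---|
| $m$ | Samples stored on each device |
| $k$, $q$ | Workers selected per epoch; poisoned workers in total |
| $T$, $H$ | Communication epochs; local iterations per epoch |
| $\gamma$, $\alpha$, $b$ | Learning rate; weight of the moving average; trimming parameter |
| $\Lambda=\alpha\gamma HT$ | Total step length |

### 3.1 Non-IID Local Datasets

Device $i$ stores a dataset $Z^i$ of $m$ IID samples from $\mathcal D^i$. The distributions may differ, and the joint law of $(Z^1,\dots,Z^n)$ is otherwise arbitrary. An *instance* consists of the loss $f$, the distributions and this joint law.

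In the lower bounds, an *algorithm* is any measurable, possibly randomized map from $(Z^1,\dots,Z^n)$ to a model $\hat x$. It may depend on $f$.

### 3.2 Data Poisoning

In Section 5.3, there are also $q$ poisoned workers, which do not enter the definition of $F$. They know all datasets and all random choices made so far, and may push arbitrary vectors. All our lower bounds have $q=0$.

## 4 Methodology

### 4.1 Algorithm and Defense Technique

The upper bounds are attained by Algorithm 1. In each coordinate, $\mathrm{Trmean}_b$ discards the $b$ smallest and the $b$ largest values and averages the rest.

**Algorithm 1** (SLSGD [1])

1. Set $x_0=0$. For $t=1,\dots,T$, perform steps 2–4.
2. Select a uniformly random set $S_t$ of $k$ workers.
3. Each normal worker $i\in S_t$ sets $x^i_{t,0}=x_{t-1}$. For $h\in[H]$, it draws $z^i_{t,h}$ uniformly from $Z^i$ and sets $x^i_{t,h}=x^i_{t,h-1}-\gamma\nabla f(x^i_{t,h-1};z^i_{t,h})$.
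4. The server sets $x_t=(1-\alpha)x_{t-1}+\alpha\,\mathrm{Trmean}_b\{x^i_{t,H}:i\in S_t\}$.

Trimming defends against poisoning. The defense against dependence is to limit $\Lambda$.

### 4.2 A Hard Pair of Devices

Following the example in [1], we call the two devices the tracker and the phone.

**Definition 1** (Tracker and Phone). Fix $m\ge2$ and $\lambda\in(0,1]$. For a large absolute constant $C_1$, put

$$\tau=10^{-6}/m,\qquad p=\lceil C_1m^3\log m\rceil,\qquad N=100m^2(2p)^m .$$

The hidden parameters $u,\xi_1,\dots,\xi_N$ are independent $\mathcal N(0,I_p/p)$ vectors.

- A *tracker sample* is $v=\lambda u+\chi\xi_j$, where $j\in[N]$ and $\chi\in\{\pm1\}$ are independent and uniform.
- A *phone sample* is the set $K_A=\{a\in\mathbb R^p:|\langle\xi_j,a\rangle|\le\tau\text{ for all }j\in A\}$, where $A\subseteq[N]$ omits each index independently with probability $1/(2p)$.

The parameters are *typical* if $0.9\le\|u\|^2\le1.1$, and $\|\xi_j\|\le2$ and $|\langle\xi_j,u\rangle|\le\tau$ for all $j$.

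The tracker supplies a noisy direction, and the phone forbids correlation with the noise. Independent phone samples would reveal the noise vectors, which could then be subtracted. We couple the datasets so that the tracker draws only noise vectors that every phone sample omits.

**Lemma 1** (Hidden Noise). *For all parameters and every $a\in\mathbb R^p$,*

$$\Pr_A\big[\mathrm{dist}(a,K_A)=\mathrm{dist}(a,K_{[N]})\big]\ge1/2. \tag{1}$$

*Moreover, $m$ tracker samples $v_l=\lambda u+\chi_l\xi_{j_l}$ and $m$ phone samples can be coupled so that each dataset is IID given the parameters, and the following holds. Let $w=\sum_l\chi_l\xi_{j_l}$, and let $\hat a\in\mathbb R^p$ be computed from the two datasets. With probability at least $0.9$, the parameters are typical and*

$$\|w\|\le10\sqrt m,\qquad|\langle u-\lambda w,\hat a\rangle|\le\|\hat a\|/100. \tag{2}$$

By (2), any output aligned with $u$ is also correlated with the noise $w$. It therefore violates the phone's constraints, although only by a polynomially small amount. This suffices for convex losses.

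### 4.3 Amplification

Non-convex losses can turn a small violation into a large gradient. Let $\mathcal B$ be the closed ball of radius 2 about the origin in $\mathbb R^p$.

**Definition 2** (Regularity). Let $K\subseteq\mathcal B$ be a random closed convex set with finitely many possible values, and let $K^\cap$ be their intersection. We call $K$ *$\tau$-regular* if $K^\cap\ne\emptyset$ and, for all $a\in\mathcal B$ and $\rho\ge0$,

$$\Pr[\mathrm{dist}(a,K)\le\rho]\ge0.9\quad\Longrightarrow\quad\mathrm{dist}(a,K^\cap)\le100(\rho+\tau).$$

**Lemma 2** (Amplification). *There are absolute constants $\beta,s\in(0,1)$ with the following property. For all $p\ge1$ and $0<\tau\le10^{-4}$, there exist $d=O(p\log^3(1/\tau))$, $M=O(\sqrt{\log(1/\tau)})$, a Borel map $\mathrm{dec}:\mathbb R^d\to\mathcal B$, and a function $f_K:\mathbb R^d\to\mathbb R$ for each nonempty closed convex $K\subseteq\mathcal B$, such that:*

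1. *$\nabla f_K$ is $(1/\beta)$-Lipschitz and $\|\nabla f_K\|\le2M$. Every finite mixture $F$ of these functions attains its minimum, and $F(0)-\min F\le2M^2$.*
2. *If $K$ is $\tau$-regular and $\|\mathbb E\nabla f_K(x)\|\le s$, then $\mathrm{dist}(\mathrm{dec}(x),K^\cap)\le16000\,\tau$.*

Thus, stationarity to constant accuracy forces feasibility to accuracy $O(\tau)$, while the initial suboptimality is only $O(\log(1/\tau))$. Informally, $x$ encodes a point $a$ together with a resolution $r$, and the loss rewards finer resolution. The pairs $(a,r)$ form a hyperbolic space, in which resolution $\tau$ is only $O(\log(1/\tau))$ away. The main work is to exclude spurious stationary points in all of $\mathbb R^d$.

## 5 Convergence Analysis

We now state the upper and lower bounds. The proofs are in the appendix.

### 5.1 Assumptions

We use the three assumptions of [1], with the quality of the initial model made explicit.

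**Assumption 1** (Global Optimum). $F$ has a minimizer $x_*$. In the non-convex case, $F(0)-F(x_*)\le\Delta$. In the convex case, $\|x_*\|\le R$.

**Assumption 2** (Bounded Curvature). For some $L>0$ and $\mu\in[-L,0]$, and all $x,y,z$,

$$\tfrac\mu2\|y-x\|^2\le f(y;z)-f(x;z)-\langle\nabla f(x;z),y-x\rangle\le\tfrac L2\|y-x\|^2 .$$

**Assumption 3** (Bounded Gradient). $\|\nabla f(x;z)\|\le G$ for all $x,z$.

The convex case is $\mu=0$, and $\mu=-L$ allows all $L$-smooth losses. Assumption 3 rules out $\mu>0$.

### 5.2 Convergence without Data Poisoning

**Theorem 1.** *Let $q=b=0$ and $\alpha\gamma HL\le1$. Suppose that $\sigma\le1/2$, where*

$$\sigma^2=\frac1m+\frac1H+(\gamma HL)^2+\frac1k-\frac1n .$$

*For every joint law of the datasets, Algorithm 1 satisfies the following.*

1. *If $\mu<0$, $\Lambda=\log(1/\sigma)/(2|\mu|)$, and $\hat x$ is uniform among $x_0,\dots,x_{T-1}$, then*
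$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{8|\mu|\Delta}{\log(1/\sigma)}+O\Big(\frac{L^2G^2\sigma}{\mu^2}\Big).$$
2. *If $\mu=0$, then for a suitable $\Lambda$ depending only on $G,L,R,\sigma$,*
$$\mathbb EF(x_T)-F(x_*)=O\big(\min\{GR\sqrt\sigma,\ (LG^2R^4\sigma^2)^{1/3}\}\big).$$

*Remark 1.* Taking $k=n$, $H=m$ and $\gamma=1/(Lm^{3/2})$ gives $\sigma^2=3/m$. The theorem also permits $\alpha>1$. With $\alpha$ of order $\sqrt m$ and $\mu=-L$, it uses only $O(\log m)$ communication epochs.

Our main result is that no algorithm improves on the logarithmic rate.

**Theorem 2** (Non-convex Lower Bound). *Let $n,m\ge2$, $\mu<0$ and $d\ge Cm^3\log^4m$. For every algorithm, there is an instance satisfying Assumptions 1–3 on which, with probability at least $0.9$,*

$$\|\nabla F(\hat x)\|^2\ge c\,\frac{\min\{G^2,|\mu|\Delta\}}{\log m}.$$

*Remark 2.* Take $\mu=-L$ and $G^2=L\Delta$, and let $\epsilon$ be small. By Theorems 1 and 2, the number of samples per device that is necessary and sufficient for $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ in all dimensions is

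$$m=\exp\big(\Theta(L\Delta/\epsilon^2)\big).$$

For independent devices, $O((L\Delta/\epsilon^2)^2)$ samples suffice [8].

**Theorem 3** (Convex Lower Bound). *Let $n,m\ge2$, $\mu=0$, $LR\ge G/\sqrt m$ and $d\ge Cm^3\log m$. For every algorithm, there is an instance satisfying Assumptions 1–3 on which, with probability at least $0.9$,*

$$F(\hat x)-F(x_*)\ge c\min\Big\{\frac{GR}{m^{1/4}},\ \Big(\frac{LG^2R^4}{m}\Big)^{1/3}\Big\}.$$

*Remark 3.* This matches Theorem 1 up to an absolute constant, in all of $G,L,R,m$.

The logarithmic decay in $m$ persists when dependence is confined to the two devices of each user.

**Corollary 1.** *Let $n$ be even, $m\ge2$, $\mu<0$ and $d\ge Cnm^3\log^4m$. Even if the devices form $n/2$ known, mutually independent pairs, every algorithm has an instance with*

$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\,\frac{\min\{G^2,|\mu|\Delta\}}{n\log m}.$$

### 5.3 Convergence with Data Poisoning

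**Theorem 4.** *Suppose that $q$ poisoned workers join the $n$ normal ones, and that $q\le b\le k/4$. Then Theorem 1 holds with*

$$\sigma^2=\frac1m+\frac1H+(\gamma HL)^2+\frac1{k-q}-\frac1n+\frac bk .$$

*Remark 4.* With full participation, the convex rates remain optimal when $b/k=O(1/m)$. The non-convex rate remains $O(1/\log m)$ when $b/k$ is at most any fixed negative power of $m$. We do not claim that the dependence on $b/k$ is optimal.

### 5.4 Discussion

The lower bounds need all of the following conditions to fail:

- *Identical distributions.* Here one-pass SGD on a single device gives the rates in the third column of Table 1 [8,9].
- *Independent devices.* One-pass SGD with one fresh sample per device and step gives the same rates. It also works if the tuples formed by the $l$th samples of all devices are IID in $l$. Our coupling instead ties every sample on one device to every sample on the other.
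- *Low dimension.* When $m$ is much larger than $d$, uniform convergence on bounded sets applies to each device separately, whatever the joint law.

The bounds are worst-case statements. Our instances have exponentially long descriptions, and the constants are not optimized.

## 6 Conclusion

We have determined the dimension-free minimax rates of on-device learning with non-identical and mutually dependent datasets. Dependence costs a polynomial factor in the sample size for convex losses and an exponential factor for non-convex losses. Early-stopped local SGD is optimal in both cases. It remains open to find the exact rates in intermediate dimensions, and under dependence restricted to small groups or sparse graphs of devices.

# Appendix

## 7 Proofs

For $\kappa>0$ and $t\ge0$, let $\mathrm{hub}_\kappa(t)=\frac12t^2-\frac12(t-\kappa)_+^2$. For a nonempty closed convex set $K$, the function $\mathrm{hub}_\kappa(\mathrm{dist}(\cdot,K))$ is the Moreau envelope of $\kappa\,\mathrm{dist}(\cdot,K)$. Hence it is convex, 1-smooth and $\kappa$-Lipschitz.

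### 7.1 Proof of Theorems 1 and 4

Theorem 1 is the case $q=b=0$. Let $\eta=\alpha\gamma H$. Let $\hat F^i$ be the empirical loss on $Z^i$, and let $\hat F=\frac1n\sum_i\hat F^i$. With $g^i=(x_{t-1}-x^i_{t,H})/(\gamma H)$, define $e_t$ by

$$x_t=x_{t-1}-\eta\,\mathrm{Trmean}_b\{g^i\}=x_{t-1}-\eta\big(\nabla\hat F(x_{t-1})+e_t\big).$$

Condition on the datasets and the earlier epochs. The error $e_t$ has three sources.

*Local steps.* For a normal worker, $\|g^i\|\le G$, and $g^i$ is within $\gamma HLG$ of $\frac1H\sum_h\nabla f(x_{t-1};z^i_{t,h})$. The latter has mean $\nabla\hat F^i(x_{t-1})$ and variance at most $G^2/H$.

*Selection.* Given their number $k'\ge k-q$, the selected normal workers form a uniform subset. Their average of $\nabla\hat F^i(x_{t-1})$ has mean $\nabla\hat F(x_{t-1})$ and variance at most $2G^2(1/k'-1/n)$.

*Trimming.* Fix a coordinate, and let $h_i$ be the normal values, with mean $\bar h$. Since $q\le b$, the trimmed mean lies between the averages of the $k-2b$ smallest and the $k-2b$ largest normal values. Each average omits at most $2b$ normal values. By Cauchy–Schwarz, its squared distance from $\bar h$ is at most $2b\sum_i(h_i-\bar h)^2/(k-2b)^2$. Summing over coordinates gives at most $8bG^2/k$.

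Thus $\mathbb E\|e_t\|^2=O(G^2\sigma^2)$.

Now let $y_0=0$ and $y_t=y_{t-1}-\eta\nabla F(y_{t-1})$. These points are deterministic. Applying Minkowski's inequality across devices gives, for every joint law,

$$\mathbb E\|\nabla\hat F(y_t)-\nabla F(y_t)\|^2\le G^2/m .$$

The map $x\mapsto x-\eta\nabla\hat F(x)$ is the gradient of a convex $(1+\eta|\mu|)$-smooth function, so it is $(1+\eta|\mu|)$-Lipschitz. Therefore $D_t=(\mathbb E\|x_t-y_t\|^2)^{1/2}$ satisfies

$$D_t\le(1+\eta|\mu|)D_{t-1}+O(\eta G\sigma),\qquad D_0=0 .$$

If $\mu<0$, then $D_t=O(e^{|\mu|\Lambda}G\sigma/|\mu|)=O(G\sqrt\sigma/|\mu|)$. The descent lemma gives $\frac1T\sum_{t<T}\|\nabla F(y_t)\|^2\le2\Delta/\Lambda$. Part 1 follows from

$$\|\nabla F(x_t)\|^2\le2\|\nabla F(y_t)\|^2+2L^2\|x_t-y_t\|^2 .$$

If $\mu=0$, then $D_T=O(\Lambda G\sigma)$, and gradient descent satisfies $F(y_T)-F(x_*)\le R^2/(2\Lambda)$. We use either the Lipschitz bound, or smoothness together with $\|\nabla F(y)\|^2\le2L(F(y)-F(x_*))$. This gives

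$$\mathbb EF(x_T)-F(x_*)\le\frac{R^2}{\Lambda}+\min\{GD_T,\ LD_T^2\}.$$

Optimizing $\Lambda$ proves part 2. ∎

### 7.2 Proof of Lemma 1

Let $a_1$ be the projection of $a$ onto the polyhedron $K_{[N]}$. By Carathéodory's theorem, $a-a_1$ is a nonnegative combination of the normals of at most $p$ active constraints. With probability at least $1/2$, $A$ contains their indices. In that case $a_1$ is also the projection onto $K_A$. This proves (1).

*The coupling.* All choices in this paragraph are independent of the parameters. Draw $A_1,\dots,A_m$ independently, and let $I$ be the set of indices omitted by all of them. Independently, draw IID uniform indices $j_1,\dots,j_m$ and signs $\chi_1,\dots,\chi_m$. If the indices are distinct and $|I|\ge m$, replace them by a uniformly random tuple of $m$ distinct elements of $I$.

Given that replacement occurs, the law of $I$ is invariant under permutations of $[N]$. Hence the new tuple, like the old one, is uniform among distinct tuples. Replacement therefore leaves the law of the indices unchanged, and both datasets are IID given the parameters.

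*Exceptional events.* The variable $|I|$ is binomial with mean $100m^2$. By Chebyshev's inequality and the collision bound $m^2/N$, replacement fails with probability at most $0.03$. By Gaussian tail bounds, the parameters are atypical with probability at most

$$200/p+Ne^{-p/2}+2Ne^{-p\tau^2/3}.$$

Since $\log N=O(m\log p)$, this is at most $0.01$ for large $C_1$.

*Independence.* Condition on the sets $A_l$, the indices and the signs, with replacement having occurred. The datasets are then functions of $v_1,\dots,v_m$ and of the vectors $\xi_j$ with $j\notin\{j_1,\dots,j_m\}$. The vector $u-\lambda w$ is jointly Gaussian with these, and uncorrelated with each of them, because

$$\mathrm{Cov}(u-\lambda w,\ v_l)=\lambda I_p/p-\lambda I_p/p=0 .$$

Thus $u-\lambda w\sim\mathcal N(0,(1+\lambda^2m)I_p/p)$ is independent of $\hat a$. The second inequality in (2) fails with probability at most $10^4(1+m)/p\le0.01$. The first fails with probability at most $0.01$, since $\mathbb E\|w\|^2=m$. A union bound finishes the proof. ∎

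### 7.3 Proof of Lemma 2

Fix

$$\theta=\frac1{2000},\quad\beta=\frac{\theta^2}{180},\quad s=\frac\beta{100},\quad r_0=\frac\tau\theta,\quad r_1=\frac4\beta,\quad\ell=\log\frac1\tau,$$

and let $\Omega=\mathcal B\times[r_0,r_1]$. For $\omega=(a,r)$ and $\omega'=(a',r')$ in the upper half-space, the hyperbolic distance $\varrho$ is given by

$$\psi(\omega,\omega'):=\log\cosh\varrho(\omega,\omega')=\log\frac{\|a-a'\|^2+r^2+r'^2}{2rr'} .$$

The function $\psi$ is 1-Lipschitz in each argument with respect to $\varrho$. We also have

$$\varrho-\log2\le\psi\le\min\{\varrho,\varrho^2/2\},\qquad\|a-a'\|\le r\sinh\varrho. \tag{3}$$

The last inequality follows by maximizing $\|a-a'\|^2=2rr'\cosh\varrho-r^2-r'^2$ over $r'$. On $\Omega$, we have $\psi=O(\ell)$ and $\varrho(\omega,\omega')\le\|\omega-\omega'\|/r_0$.

**Step 1: Embedding.** We construct a continuous map $P:\Omega\to\mathbb R^d$, with $d=O(p\ell^3)$ and $M=O(\sqrt\ell)$, such that

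$$\big|\,\|P(\omega)-P(\omega')\|^2-\psi(\omega,\omega')\big|\le s^2,\qquad\|P(\omega)\|\le M-1. \tag{4}$$

Take finitely many points $\omega_i$ and real numbers $c_i$ with sum zero. Put $Q_{ij}=\|a_i-a_j\|^2+r_i^2+r_j^2$. From $\log Q=\int_0^\infty(e^{-t}-e^{-tQ})\,dt/t$ we get

$$\sum_{i,j}c_ic_j\psi(\omega_i,\omega_j)=-\int_0^\infty\sum_{i,j}c_ic_je^{-tQ_{ij}}\frac{dt}t\le0,$$

because the Gaussian kernel is positive semidefinite. By Schoenberg's criterion [25], a symmetric kernel with this property and zero diagonal consists of the squared distances between points of a Euclidean space.

Apply this to a Euclidean $\nu r_0$-net of $\Omega$, with $\nu=cs^2/\sqrt\ell$. The net has $e^{O(p\ell)}$ points. The Johnson–Lindenstrauss lemma [26] preserves the squared distances among $J$ points up to a factor $1\pm\delta$ in dimension $O(\delta^{-2}\log J)$. Take $\delta=cs^2/\ell$, and let $Y_i\in\mathbb R^d$ be the resulting images, translated so that one of them is zero.

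Set $P(\omega)=\sum_i\varphi_i(\omega)Y_i$, where $(\varphi_i)$ is a continuous partition of unity and $\varphi_i$ is supported within distance $2\nu r_0$ of $\omega_i$. If $\varphi_i(\omega)>0$, then both $\|P(\omega)-Y_i\|$ and $\varrho(\omega,\omega_i)$ are $O(\nu)$. The error in (4) is therefore $O(\delta\ell+\nu\sqrt\ell)$, which is at most $s^2$ for small $c$.

By (3) and (4), points at hyperbolic distance $s$ have images at distance at most $2s$.

**Step 2: The losses.** For a probability measure $\pi$ on $K\times[r_0,r_1]$, write $\bar P_\pi=\mathbb E_\pi P$ and $V_\pi=\mathbb E_\pi\|P-\bar P_\pi\|^2$. Define

$$J(x,\pi)=\tfrac12\mathbb E_\pi\|x-P\|^2-\tfrac\beta2V_\pi+2\beta\,\mathbb E_\pi\log r,$$

$$f_K(x)=\min_\pi J(x,\pi)-\tfrac12(\|x\|-M)_+^2 .$$

Expanding the squares gives $f_K(x)=\mathrm{hub}_M(\|x\|)-\phi_K^*(x)$, where $\phi_K^*$ is the convex conjugate of

$$\phi_K(y)=\tfrac\beta2\|y\|^2+\min\Big\{\mathbb E_\pi\big[\tfrac{1-\beta}2\|P\|^2+2\beta\log r\big]:\bar P_\pi=y\Big\},$$

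and an empty minimum is $+\infty$. By compactness and Carathéodory's theorem, the minimum of $J$ is attained by a finitely supported measure $\pi_K$, which depends on $x$.

The function $\phi_K$ is closed and $\beta$-strongly convex. Hence $\phi_K^*$ is convex and $(1/\beta)$-smooth, with gradient $\bar P_{\pi_K}$. So $f_K$ is a difference of two convex $(1/\beta)$-smooth functions, and is itself $(1/\beta)$-smooth. Its gradient is

$$\nabla f_K(x)=\Pi(x)-\bar P_{\pi_K}, \tag{5}$$

where $\Pi$ is the projection onto the ball of radius $M$. This has norm at most $2M$, and its outward radial component is at least 1 when $\|x\|\ge M$. Every mixture is therefore minimized inside that ball. This proves part 1.

For part 2, let $K$ be $\tau$-regular and suppose that $\|\mathbb E\nabla f_K(x)\|\le s$. Draw $K$, and then draw $\omega=(a,r)$ from $\pi_K$. By (5), we have $\|x\|<M$ and $\|x-\mathbb EP(\omega)\|\le s$. For $\omega_1,\omega_2\in\Omega$ with images $P_1,P_2$, expanding the squares and using (4) gives

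$$\Big|\,\|x-P_1\|^2-\|x-P_2\|^2-\mathbb E[\psi(\omega_1,\omega)-\psi(\omega_2,\omega)]\Big|\le2s^2+2s\|P_1-P_2\|. \tag{6}$$

**Step 3: The point $\omega$ is concentrated.** Let $\omega_*=(a_*,r_*)$ be a possible value of $\omega$ with the smallest $r$. We claim that

$$\mathbb E\big[1-e^{-\psi(\omega_*,\omega)}\big]\le6\beta. \tag{7}$$

If $e^sr_*>r_1$, then all values of $r$ lie in $[e^{-s}r_1,r_1]$, and

$$1-e^{-\psi(\omega_*,\omega)}=\frac{\|a-a_*\|^2+(r-r_*)^2}{\|a-a_*\|^2+r^2+r_*^2}\le\frac{16}{r_1^2}+s^2\le6\beta .$$

Otherwise, let $\omega_+=(a_*,e^sr_*)$. The function $t\mapsto\psi((a_*,e^tr_*),\omega)$ has second derivative at most 1. Since $r_*\le r$, its derivative at zero is

$$\frac{2r_*^2}{\|a-a_*\|^2+r^2+r_*^2}-1\le e^{-\psi(\omega_*,\omega)}-1 .$$

Write $P_+,P_*$ for the images of $\omega_+,\omega_*$. Then (6) gives

$$\|x-P_+\|^2-\|x-P_*\|^2\le-s\,\mathbb E\big[1-e^{-\psi(\omega_*,\omega)}\big]+7s^2 .$$

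Let $\pi$ be one of the optimal measures that charges $\omega_*$. Moving a small amount of its mass from $\omega_*$ to $\omega_+$ is feasible, so it cannot decrease $J$. Differentiating in the amount moved yields

$$0\le\|x-P_+\|^2-\|x-P_*\|^2-\beta\big(\|\bar P_\pi-P_+\|^2-\|\bar P_\pi-P_*\|^2\big)+4\beta s .$$

The expression in parentheses equals $\mathbb E_\pi[\|P-P_+\|^2-\|P-P_*\|^2]$. Its absolute value is at most $s+2s^2$, by (4) and the Lipschitz property of $\psi$. The left side of (7) is thus at most $7s+5\beta+2\beta s\le6\beta$, as claimed.

Since $1-1/\cosh\theta\ge\theta^2/3$, Markov's inequality shows that the event

$$\mathcal E=\{\varrho(\omega_*,\omega)\le\theta\}$$

has probability at least $0.9$. On $\mathcal E$, (3) gives $\|a-a_*\|\le2\theta r_*$. We always have $a\in K$, and $\tau=\theta r_0\le\theta r_*$. Regularity therefore provides $a^\circ\in K^\cap$ with

$$\|a_*-a^\circ\|\le300\,\theta r_*,\qquad\text{and hence}\qquad\|a-a^\circ\|\le r/4\ \text{ on }\mathcal E. \tag{8}$$

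**Step 4: The resolution is nearly the finest.** We show that $r_*<e^sr_0$. Suppose not, and define

$$\Gamma(a,r)=\big(a^\circ+\kappa(a-a^\circ),\ \kappa e^sr\big),\qquad\kappa=\frac{\|a-a^\circ\|^2+r^2}{\|a-a^\circ\|^2+e^{2s}r^2}\in[e^{-2s},1].$$

This map is the composition of the inversion in the unit sphere about $(a^\circ,0)$, the scaling $r\mapsto e^sr$, and the same inversion again. The inversion is a hyperbolic isometry. The scaling moves each point by distance $s$ and, by the formula for $\psi$, increases no distance. Thus

$$\varrho(\omega,\Gamma\omega)=s,\qquad\psi(\Gamma\omega,\Gamma\omega')\le\psi(\omega,\omega').$$

Under $\Gamma$, the change in $\log r$ is

$$\int_0^s\frac{\|a-a^\circ\|^2-e^{2t}r^2}{\|a-a^\circ\|^2+e^{2t}r^2}\,dt .$$

This lies in $[-s,s]$ and is nonpositive when $r\ge4$. On $\mathcal E$ it is at most $-15s/17$, by (8). Its expectation is therefore at most $-s/2$.

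The image of each $\pi_K$ under $\Gamma$ is feasible. Indeed, the first coordinate moves toward $a^\circ\in K$. The second stays at least $e^{-s}r_*\ge r_0$, and at most $\max\{r,4e^s\}\le r_1$.

With $\omega'$ an independent copy of $\omega$, we have

$$\mathbb EJ(x,\pi_K)=\tfrac12\|x-\mathbb EP(\omega)\|^2+\tfrac14\mathbb E\|P(\omega)-P(\omega')\|^2-\tfrac\beta2\mathbb EV_{\pi_K}+2\beta\,\mathbb E\log r .$$

Applying $\Gamma$ changes the four terms as follows:

- The first increases by at most $\frac12(3s)^2$, since each image moves by at most $2s$.
- The second increases by at most $s^2/2$, by (4), since $\psi$ does not increase.
- The third increases by at most $\frac\beta2(s+s^2)$. Here $V_{\pi_K}$ is half the mean squared distance between two independent images under $\pi_K$, and each squared distance changes by at most $2s+2s^2$.
- The fourth decreases by at least $\beta s$.

The total change is at most $6s^2-\beta s/2<0$. This contradicts the optimality of the measures $\pi_K$.

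**Step 5: Decoding.** Let $\hat\omega$ be the lexicographically first minimizer of $\|x-P(\cdot)\|$ on $\Omega$, and let $\mathrm{dec}(x)$ be its $\mathcal B$-coordinate. This is a Borel function of $x$ alone. Put $D=\varrho(\hat\omega,\omega_*)$.

The difference $\psi(\hat\omega,\omega)-\psi(\omega_*,\omega)$ is always at least $-D$. On $\mathcal E$, it is at least $D-2\theta-\log2\ge D-1$. If $D\ge2$, then (3), (4) and (6) give

$$0\ge\|x-P(\hat\omega)\|^2-\|x-P(\omega_*)\|^2\ge0.9(D-1)-0.1D-2s^2-2s\sqrt{D+s^2}>0,$$

which is impossible. So $D<2$. By (3), (8) and Step 4,

$$\|\mathrm{dec}(x)-a^\circ\|\le(\sinh2+300\,\theta)\,r_*\le4r_*\le8r_0=16000\,\tau .$$

This proves part 2. ∎

### 7.4 Proof of Theorem 2

Use Definition 1 with $\lambda=1$, and the coupling of Lemma 1. Give the tracker dataset to $\lfloor n/2\rfloor$ devices and the phone dataset to the others. In $F$, the trackers have total weight at least $1/3$, and the phones at least $1/2$.

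Associate with a tracker sample $v$ the set $\{a\in\mathcal B:\langle v,a\rangle\ge1/2\}$, and with a phone sample the set $K_A\cap\mathcal B$. The loss of a sample is the function that Lemma 2 assigns to its set, or zero if the set is empty. This uses $O(m^3\log^4m)$ coordinates, and any further coordinates are ignored. For typical parameters, all the sets contain $u$, and $F=\mathbb Ef_K$ for the resulting mixture $K$.

*Regularity.* Fix typical parameters, and let $a\in\mathcal B$ satisfy $\Pr[\mathrm{dist}(a,K)\le\rho]\ge0.9$. Then $a$ is within $\rho$ of a random phone set with probability at least $0.8$. By (1), its projection $a_1$ onto $K_{[N]}$ satisfies $\|a-a_1\|\le\rho$. Since $0\in K_{[N]}$, we have $a_1\in\mathcal B$.

The point $a$ is also within $\rho$ of some tracker set. As $\|v\|\le4$, it follows that $\langle u,a_1\rangle\ge\frac12-8\rho-\tau$. Put

$$a_2=(1-t)a_1+tu,\qquad t=\min\{1,\ 3(8\rho+2\tau)\}.$$

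Then $a_2\in K_{[N]}\cap\mathcal B$. Since $\|u\|^2\ge\frac12+\tau+\frac13$, we also have $\langle u,a_2\rangle\ge\frac12+\tau$. Hence $a_2$ lies in every tracker set, so $a_2\in K^\cap$. Finally, $\|a-a_2\|\le\rho+4t\le100(\rho+\tau)$. Thus $K$ is $\tau$-regular.

*No stationary output.* Apply Lemma 1 to $\hat a=\mathrm{dec}(\hat x)$, and work on its event of probability at least $0.9$. Suppose that $\|\nabla F(\hat x)\|\le s$. By Lemma 2, some $a^\circ\in K^\cap$ satisfies $\|\hat a-a^\circ\|\le0.016/m$.

Averaging two tracker constraints with opposite signs gives $\langle u,a^\circ\rangle\ge1/2$. The phone constraints give $|\langle w,a^\circ\rangle|\le m\tau$. Since $\|u-w\|\le3m$,

$$\langle u-w,\hat a\rangle\ge\tfrac12-10^{-6}-0.048>0.4 .$$

But (2) bounds the left side by $0.02$. Hence $\|\nabla F(\hat x)\|>s$ on this event. By averaging, there are fixed typical parameters for which this inequality has probability at least $0.9$.

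*Scaling.* Replace every loss $f$ by $x\mapsto\frac{g^2}{\beta|\mu|}f(\beta|\mu|x/g)$, where

$$g^2=\min\Big\{\frac{G^2}{4M^2},\ \frac{\beta|\mu|\Delta}{2M^2}\Big\}.$$

Gradients are multiplied by $g$ and become $|\mu|$-Lipschitz. Assumptions 1–3 then hold by part 1 of Lemma 2. The squared gradient norm of the output exceeds $s^2g^2$, and $M^2=O(\log m)$. ∎

### 7.5 Proof of Theorem 3

Let $L_0=LR/G\ge m^{-1/2}$ and $\lambda=\min\{m^{-1/4},(L_0/m)^{1/3}\}$. Then $\lambda\le\min\{1,L_0\}$. Distribute the datasets of Lemma 1 as in Section 7.4, and use the convex losses

$$f(x;v)=\lambda\,\mathrm{hub}_3(\|x\|)-\langle v,x\rangle,\qquad f(x;K_A)=L_0\,\mathrm{hub}_{1/L_0}(\mathrm{dist}(x,K_A))$$

on $\mathbb R^p$. Samples with $\|v\|>4$, which do not occur for typical parameters, get the zero loss. All losses are $L_0$-smooth and 7-Lipschitz.

For typical parameters, the tracker's population loss is $\lambda(\mathrm{hub}_3(\|x\|)-\langle u,x\rangle)$, which is minimized at $u$. The phone's population loss is nonnegative and vanishes at $u$. Thus $x_*=u$. Work on the event of Lemma 1 with $\hat a=\hat x$.

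If $\|\hat x-u\|\ge1/2$, then the tracker's excess loss is at least $\lambda/8$, by convexity.

Otherwise, $\langle u,\hat x\rangle\ge0.37$ and $\|\hat x\|\le2$. By (2), $\langle w,\hat x\rangle\ge1/(3\lambda)$. Every $a\in K_{[N]}$ has $\langle w,a\rangle\le m\tau\le1/(6\lambda)$. Since $\|w\|\le10\sqrt m$,

$$\mathrm{dist}(\hat x,K_{[N]})\ge\rho:=\frac1{60\lambda\sqrt m}.$$

By (1) and the choice of $\lambda$, the phone's population loss is at least $\frac14\min\{L_0\rho^2,\rho\}\ge\lambda/14400$.

In both cases $F(\hat x)-F(x_*)\ge c\lambda$. Fix typical parameters by averaging, and replace every loss $f$ by $x\mapsto\frac{GR}{14}f(2x/R)$. Assumptions 1–3 then hold, and the excess loss is at least a constant times $GR\lambda$. ∎

### 7.6 Proof of Corollary 1

Give each pair its own block of coordinates and an independent copy of the scaled two-device instance of Section 7.4, with the parameters conditioned to be typical. The event in Lemma 1 includes typicality, so this conditioning cannot lower its probability.

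Write $F(x)=\frac2n\sum_jF_j(x^{(j)})$, where $F_j$ is the population loss of pair $j$. Assumptions 1–3 hold for $F$. For block $j$, the data of the other pairs are independent randomness. Section 7.4 therefore gives $\mathbb E\|\nabla F_j(\hat x^{(j)})\|^2\ge0.9s^2g^2$. Summing over the orthogonal blocks,

$$\mathbb E\|\nabla F(\hat x)\|^2=\frac4{n^2}\sum_{j=1}^{n/2}\mathbb E\|\nabla F_j(\hat x^{(j)})\|^2\ge\frac{1.8\,s^2g^2}{n}.$$

Some fixed choice of the parameters attains at least this average. ∎
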